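# Learning without Consensus: The Worst-Case Cost of Deterministic Byzantine Resilience Is f + 1 Copies of the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated parameter servers that communicate asynchronously cannot deterministically reach consensus. Byzantine resilient SGD therefore only keeps the replicas close, and on non-convex losses it only promises a small gradient. We ask what it costs to promise a small *risk*, as a trusted server can. The cost turns out to be paid in the size of the model.

Suppose that up to $f$ servers and up to $\bar f\ge f$ workers are Byzantine, fewer than a third of each kind. Suppose also that the honest workers have nearly identical data distributions, and that each has trained an accurate network with $K$ neurons. For losses that are convex and Lipschitz in a bounded prediction, the servers can produce an accurate common network with $(f+1)K+1$ neurons.

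Our main result is that this factor is asymptotically optimal. We construct classification tasks that ReLU networks with two hidden layers and $K$ neurons solve with error $\varepsilon$, for any fixed small $\varepsilon$. On these tasks, every terminating, deterministic, finite-precision asynchronous protocol can be driven to error $1/2-\varepsilon$, unless its network has at least $(f+1)(K-O(\sqrt K+\log f))$ neurons. The error is measured at the coordinate-wise median of the servers' parameters. The bound holds for every depth and activation.

For deterministic protocols with $R$ synchronous rounds, where $R<f$ is at least logarithmic in $f$, the optimal factor is $\Theta(f/R)$. Private coins and i.i.d. data do not remove the cost for fast protocols. Against an adaptive omniscient adversary, with $O(f)$ nodes and polynomial batch sizes, the factor is still $\Omega(f/(R^2\log f))$.

## 1 Introduction

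A parameter server that cannot be trusted has to be replicated. The classical way to keep replicas consistent is consensus, which has no deterministic solution in an asynchronous network [6]. El Mhamdi, Guerraoui, Guirguis and Rouault [1] proposed to do without it. In their algorithm GuanYu, the servers hold slightly different parameters, and the model of the system is their coordinate-wise median. The authors argued that learning tolerates such imprecision. To support one of their assumptions, they appealed to the absence of barriers in the loss landscape of neural networks [7].

**Stationary does not mean accurate.** This idea has led to a substantial theory [2, 3, 4, 5]. In particular, finding an approximately stationary point is equivalent to a weak form of agreement that is solvable asynchronously [3]. For non-convex losses, all these guarantees concern the norm of the gradient.

A trusted server offers more. If training has produced accurate networks, it can test them and keep one. Replicated servers may each favor a different network, and the median of several accurate networks can be useless. Whether *accuracy* can be guaranteed without consensus is thus a different question.

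**Replication inside the model.** There is a brute-force answer. Place the networks of $f+1$ servers side by side, and agree approximately on how to weight their predictions. This multiplies the size of the deployed model by $f+1$. One would hope to do much better by sharing neurons, pruning, distilling or retraining. We prove that in the worst case none of these helps.

**Contributions.** We study the factor by which the number of neurons must grow. The table gives its worst-case value for large networks, under the assumptions of Section 2. There are $\nu$ nodes, and $m$ is the batch size.

| Protocols | Necessary | Sufficient |
|---|---|---|
| Deterministic, asynchronous | $(1-o(1))(f+1)$ | $f+1$ |
| Deterministic, $R<f$ synchronous rounds | $(1-o(1))(\lfloor f/(R+1)\rfloor+1)$ | $O(f/R)$, for $R\gtrsim\log f$ |
| Private coins, i.i.d. data, $R$ rounds, adaptive adversary | $\Omega\big(f^2/(\nu R(R\log\nu+\log m))\big)$ | as in the previous row |

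Below these sizes, the adversary can make the model almost as bad as a coin flip, although every honest worker starts with an almost perfect network. The upper bounds combine known tools, and the lower bounds are the main contribution. We know of no published lower bound that relates the number of faults to the size of the learned network.

**Closest work and borrowed ideas.** The thresholds in the first two rows are those of set agreement, in asynchronous [9, 11] and synchronous [12] systems. Rybicki and Verbitsky [14] relate approximate agreement on a simplicial complex to its connectivity. Sperner's lemma also bounds list sizes in replicable learning [15]. None of these results prevents a small network from holding many solutions in superposition, and ruling this out is our main analytic step.

The family of executions in Lemma 5 is a continuous, Byzantine variant of the construction in [12]. The randomized bound uses Marton's coupling [16] as an online tampering attack, in the spirit of [17]. For factors below 2 it has the order of Bar-Joseph and Ben-Or's bound for consensus [13]. Periodic target functions are a familiar source of hard learning problems [24].

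Kuditipudi et al. [8] construct overparameterized networks with disconnected global minima. As a by-product, we obtain a barrier of nearly maximal height that persists until the network has almost doubled in size.

Section 2 gives the model, Section 3 the algorithm, and Section 4 the lower bounds with their intuition. Section 5 concludes. Full proofs follow the references.

## 2 Model

There are $n>3f$ servers and $\bar n>3\bar f$ workers, of which at most $f$ and $\bar f$ are Byzantine. We assume $1\le f\le\bar f$ and write $\nu=n+\bar n$.

### 2.1 Asynchronous and Synchronous Networks

Nodes are connected by authenticated channels. In an *asynchronous* network, messages between honest nodes arrive after arbitrary finite delays. In a *synchronous* network, they arrive in the round in which they are sent. A lower bound for $R$ synchronous rounds also applies to asynchronous protocols that finish within $R$ message delays.

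Protocols must terminate: every honest server $i$ eventually outputs a parameter vector $\theta^{(i)}$. Outputs are written in a finite number format, whose precision the protocol designer may choose freely. Local computation and message sizes are unrestricted.

### 2.2 Adversary Capabilities

As in [1], the adversary sees the memory of every node, controls the Byzantine nodes, and schedules messages in the asynchronous case.

Only for randomized protocols do we also let it be *adaptive*. It may then corrupt a node after seeing that node's fresh randomness and before the node uses it. It never sees future randomness. Randomized protocols have private coins only. A seed fixed before the instance is chosen counts as part of the protocol.

### 2.3 The Learning Task

Fix a reference architecture $\mathcal A$ with $K$ neurons whose predictions lie in a unit ball. Fix a loss that is convex and 1-Lipschitz in the prediction. Let $L$ be the risk under an unknown distribution $D$. An *instance* with known parameters $(\lambda,\gamma)$ gives each honest worker:

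1. a local distribution under which every network of $\mathcal A$ has risk within $\gamma$ of its true risk;
2. a trained network of $\mathcal A$ whose true risk is at most $\lambda$.

The second item removes the difficulty of optimization, so that only the difficulty of agreement remains. In a *homogeneous* instance, all local distributions equal $D$, and workers access $D$ by drawing independent samples.

The outputs $\theta^{(i)}$ belong to an *output architecture* chosen by the protocol designer. Let $M$ denote the coordinate-wise median. Following Equation (1) of [1], the model of the system is
$$M\big(\theta^{(1)},\dots,\theta^{(n)}\big),$$
and it must be good for **all** real vectors that the Byzantine servers may contribute.

This is a weak form of agreement. It holds whenever the honest outputs lie in a box of good parameters, because the median stays in that box. Our lower bounds use only the continuity of $M$.

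An *input neuron* is a neuron that reads the input $x\in\mathbb R^d$. A feed-forward architecture with $N$ input neurons computes
$$h_\theta(x)=H\big(\theta,A(\theta)x\big),\tag{1}$$
where $A(\theta)\in\mathbb R^{N\times d}$ holds their input weights. The lower bounds assume only that $A$ is continuous and $H$ is measurable. They therefore allow any depth, activations, skip connections and weight sharing.

## 3 Abreast

We call the side-by-side algorithm Abreast.

### 3.1 Background

We use three standard primitives among the $n>3f$ servers.

- **Reliable broadcast** [18]. All honest servers deliver the value of an honest sender. If one honest server delivers a value from some sender, all eventually deliver that same value. Servers can be required to test a value before echoing it. A delivered value has then passed the test at some honest server, and an honest sender's value is delivered if it passes at all of them.
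- **Gather** [19], as specified in [20, Section 3.4]. After all honest servers reliably broadcast, each obtains a set of senders whose values it has delivered. These sets have at least $n-f$ elements in common.
- **Approximate agreement** [21, 22]. From inputs in $[0,1]$, honest servers obtain outputs that lie in the range of the honest inputs and differ by at most $\eta$.

The first two take $O(1)$ message delays and the third takes $O(\log(1/\eta))$. The idea of following gather with approximate agreement on weights is from [20].

### 3.2 Notations

The architecture $\mathcal A^c$ computes $\sum_{j=1}^c w_jh_{\vartheta_j}$, where each $\vartheta_j$ is a parameter vector of $\mathcal A$. It has $c$ *slots* and $cK+1$ neurons.

To *score* a network of $\mathcal A$, a server asks all workers for its local risk and takes the median of $\bar n-\bar f$ replies. Most of these replies are honest, so the score is within $\gamma$ of the true risk. A network *passes* if its score is at most $\lambda+3\gamma$.

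### 3.3 Abreast's Algorithm

**1. Candidates.** Workers send their networks to the servers. Each server keeps one whose score is at most $\lambda+\gamma$.

**2. Slots, asynchronous case** ($c=f+1$). Servers reliably broadcast their candidates, echoing only networks that pass, and run gather. The network of slot $j$ is the one broadcast by server $j$. A server sets $b_j=1$ if $j$ is in its gathered set, and $b_j=0$ otherwise.

**2′. Slots, synchronous case** ($1\le c\le f+1$). The first $f+1$ servers are divided evenly among the slots, and act as their *kings*. All slots run the following variant of the phase-king protocol [23] in parallel. Each server starts by holding its candidate.

A *vote* takes two rounds. In the first, every server sends the network it holds. In the second, a server that received $n-f$ equal networks proposes that network. A server adopts a network proposed at least $f+1$ times, and earns a point if it was proposed at least $n-f$ times.

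For each king in turn, the servers reset their points and vote twice. If the king has no point, it sends its original candidate. Servers with fewer than two points adopt the king's network if it passes. After the last king, the servers vote once more, and each sets $b_j=1$ if and only if it earns a point.

**3. Weights.** The servers run approximate agreement on each $b_j$ with $\eta=\delta/(5c^2)$, obtaining $p_j$. A server fills slot $j$ with its network if $p_j>0$, waiting for delivery if necessary, and with zeros otherwise. It sets
$$w_j=\frac{(2p_j-1)_+}{\sum_l(2p_l-1)_+},$$
rounded down to a multiple of $\eta$.

### 3.4 Guarantee

**Theorem 1.** *Let $0<\delta\le1$. On every instance, every vector in the smallest box containing the honest outputs of Abreast has risk at most $\lambda+4\gamma+\delta$. In particular this holds for the median. Abreast is deterministic and uses either*

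- *$f+1$ slots and $O(\log(2f/\delta))$ asynchronous message delays, or*
- *any number $c\le f+1$ of slots and $O(f/c+\log(2c/\delta))$ synchronous rounds.*

By comparison, a trusted server reaches risk $\lambda+2\gamma$ with $K$ neurons, using Step 1 alone.

## 4 Lower Bounds

### 4.1 Statements

We use labels $y=\pm1$ and the hinge loss $(1-yh)_+$, which bounds the classification error from above. A protocol is *defeated* in an execution if, for some vectors of the Byzantine servers, the median has classification error at least $1/2-\varepsilon$ under $D$.

**Theorem 2.** *For every $\varepsilon\in(0,1/4)$ there is a constant $C$ with the following property. Let $c\ge1$ be an integer, let $k\ge C$ be even, let $\gamma>0$, and put $\lambda=\varepsilon$. There is a reference architecture on $\mathbb R^{(c+1)k}$, with two hidden ReLU layers and $K\le k+C\sqrt k$ neurons, such that the following holds for every protocol whose output architecture has*
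$$N\le(c+1)\big(k-C\ln(c+1)\big)$$
*input neurons.*

**(a)** *If the protocol is deterministic and asynchronous, and $c\le f$, then it is defeated in some execution on some instance.*

**(b)** *The same holds if the protocol is deterministic, takes $R$ synchronous rounds, and $c\le f/(R+1)$.*

**(c)** *Suppose that the protocol is randomized, takes $R\ge1$ synchronous rounds, and lets each worker draw at most $m\ge1$ samples initially and in each round. If*
$$c\le\frac{f^2}{C\,\nu R\,(R\ln\nu+\ln m)},$$
*then on some homogeneous instance an adaptive adversary defeats it with probability at least $3/4$.*

Theorem 1 and Theorem 2(a) with $c=f$ show that the optimal worst-case factor tends to $f+1$ as $K\to\infty$. This holds however many honest nodes there are. The other rows of the table follow from Theorem 1 and parts (b) and (c).

The construction also says something about the loss landscape.

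**Corollary 3.** *With $\varepsilon$, $C$ and $k$ as above, there are a distribution and two ReLU networks, each with at most $k+C\sqrt k$ neurons and error at most $\varepsilon$, with the following property. In any architecture with at most $2(k-C)$ input neurons, every continuous path between parameters that compute these two functions contains a network with error at least $1/2-\varepsilon$.*

### 4.2 Proof Intuition

1. **All or nothing.** The input has $c+1$ blocks of $k$ coordinates. An informative block reveals the label through a periodic function of a sum of $k$ ReLUs. A network that misses about $\log c$ dimensions of every informative block cannot predict the label. This remains true when its input neurons mix the blocks arbitrarily.

2. **A simplex of tasks.** A point $t$ of a $c$-dimensional simplex determines how informative each block is. At every $t$, one block is enough. But a network that depends continuously on $t$ and is always accurate must, at some $t$, read almost all of every block. This follows from Sperner's lemma.

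3. **Faults force continuity.** A protocol need not be continuous in its inputs. Nevertheless, the adversary can arrange a family of executions along which the median varies continuously with $t$. It needs $c$ faults in an asynchronous network, and $c$ faults per round in a synchronous one.

4. **Coins can be steered.** The synchronous family contains few distinct attacks, and one of them succeeds for each outcome of the coins. Some fixed attack therefore succeeds with a probability that is not too small. By altering the randomness of a few nodes, the adversary raises that probability to a constant.

## 5 Conclusion

Earlier work showed that stationary points can be found without consensus. Accurate networks can be obtained without it too, but a deterministic asynchronous protocol must in the worst case make the model about $f+1$ times larger. Synchronous rounds reduce this factor only in proportion to their number.

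These are worst-case bounds for terminating protocols. They do not contradict the stationarity guarantees of [1–5], and we do not claim that common datasets are this hard. We have no algorithm matching Theorem 2(c). That part also says nothing about static adversaries, or about a shared seed drawn independently of the instance.

---

# Supplementary Material: Proofs

## 6 Preliminary material

Write $\mathbb S=\{t\in\mathbb R_+^{c+1}:t_0+\dots+t_c=1\}$. We use four known facts.

**Fact A (Sperner, Brouwer).** A continuous map $\mathbb S\to\mathbb S$ that sends each face into itself is onto.

**Fact B (Gaussian concentration [25]).** Let $Z$ be a 1-Lipschitz function of a Gaussian vector with covariance at most $I$. Then $\operatorname{Var}Z\le1$, and $\Pr(Z\le\mathbb EZ-z)\le e^{-z^2/2}$ for all $z\ge0$.

**Fact C (asynchronous computability for colorless tasks; [10, Chapters 5 and 7], building on [9, 11]).** Let $\mathcal I$ and $\mathcal O$ be finite simplicial complexes with $\dim\mathcal I\le f$. Let $\Gamma$ assign a subcomplex of $\mathcal O$ to each simplex of $\mathcal I$, monotonically under inclusion. Consider a deterministic asynchronous message-passing protocol for more than $2f$ processes, of which at most $f$ may crash. Suppose that whenever all inputs are vertices of a simplex $\sigma$, every process that does not crash produces an output, and the outputs form a simplex of $\Gamma(\sigma)$. Then there is a continuous map $|\mathcal I|\to|\mathcal O|$ that sends each $|\sigma|$ into $|\Gamma(\sigma)|$.

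**Fact D (Marton's coupling [16]).** Let independent variables $\omega_1,\dots,\omega_T$, with values in standard Borel spaces, be revealed in order. Let $E$ be an event of probability $p>0$. One can choose each $\omega'_l$ upon seeing $\omega_l$ so that $\omega'\in E$ almost surely and
$$\mathbb E\,\#\{l:\omega'_l\ne\omega_l\}\le\sqrt{\tfrac12T\ln(1/p)}.$$

To recall why, let $\pi$ be the law of $\omega$ conditioned on $E$. Draw $\omega'_l$ from the conditional law $\pi(\cdot\mid\omega'_{<l})$, maximally coupled with $\omega_l$. The expected conditional relative entropies sum to $\ln(1/p)$. Pinsker's inequality and Cauchy–Schwarz then give the bound.

## 7 Proof of Theorem 1

The network of an honest worker scores at most $\lambda+\gamma$, so Step 1 terminates. An honest candidate has risk at most $\lambda+2\gamma$, so it passes at every honest server. A network that passes at some honest server has risk at most $\lambda+4\gamma$.

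We claim that both versions of Step 2 ensure the following.

(i) For some slot $j$, all honest servers have $b_j=1$.

(ii) If some honest server has $b_j=1$, then all honest servers obtain the same network for slot $j$, and its risk is at most $\lambda+4\gamma$.

*Asynchronous case.* The $n-f$ common senders include one of the first $f+1$ servers, which gives (i). Reliable broadcast gives (ii).

*Synchronous case.* In a vote, two honest servers cannot propose different networks, because two sets of $n-f$ servers share an honest one. A vote therefore has three properties.

- Any network adopted by an honest server was already held by an honest server.
- If an honest server earns a point, then at least $n-2f\ge f+1$ honest servers proposed that network, so all honest servers adopt it.
- If the honest servers are unanimous, they remain so and all earn a point.

By the first property, honest servers only hold networks of risk at most $\lambda+4\gamma$. The second then gives (ii).

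Some slot has an honest king. If this king earns a point during its turn, the honest servers are unanimous and it sends nothing. If it earns none, then no honest server earned a point in the first vote, since all would then have earned one in the second. In that case all honest servers adopt the king's candidate. Either way they are unanimous from then on, as they earn two points in every later turn. This gives (i).

*Weights.* By (i), every honest denominator in Step 3 is at least 1. If $p_j>0$ at an honest server, then some honest server had $b_j=1$, so (ii) applies and any waiting ends.

Call slot $j$ *active* if some honest server has $p_j>1/2$. All honest servers then have $p_j>0$ and fill this slot identically. An inactive slot has weight zero at every honest server.

Let $w^*$ be the unrounded weights of one honest server. By convexity, the mixture of the active networks with weights $w^*$ has risk at most $\lambda+4\gamma$. Between two honest servers, the numerators differ by at most $2\eta$ and the denominators by at most $2c\eta$. So every honest weight $w_j$ is within $5c\eta$ of $w_j^*$, rounding included.

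Any vector in the box therefore computes a combination of the active networks whose weights are within $5c^2\eta=\delta$ of $w^*$ in $\ell_1$. Predictions lie in the unit ball and the loss is 1-Lipschitz, so its risk is at most $\lambda+4\gamma+\delta$.

Each king takes $O(1)$ rounds, and the time bounds follow from Section 3.1. ∎

## 8 Lower bounds

### 8.1 Formulation

Fix $\varepsilon\in(0,1/4)$. All constants below depend only on $\varepsilon$.

Let $q(z)=\sum_{0<|l|\le J}q_le^{\mathrm ilz}$ be a Fejér mean of the function $\operatorname{sign}(\sin z)$. It is real and odd, with $|q|\le1$ and $|q_l|\le1$. Choose $J$ so that the mean of $q^2$ over a period is at least $1-\varepsilon/8$.

For $z\in\mathbb R^k$, with $k$ even, put
$$\Phi(z)=\sum_{i=1}^k(-1)^i(z_i)_+,\qquad\chi(z)=q(\Phi(z)).$$
An expectation $\mathbb E$ without a subscript is taken with standard Gaussian inputs. Then $\Phi$ is symmetric with variance at most $k/2$, and so $\mathbb E\chi=0$.

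Write $x=(x^0,\dots,x^c)$, with blocks $x^j\in\mathbb R^k$. For $t\in\mathbb S$, let $\alpha_j(t)=\min\{1,(c+1)t_j\}$. At least one $\alpha_j(t)$ equals 1.

The distribution $D_t$ is defined as follows. The label $y$ is uniform in $\{\pm1\}$. Given $y$, the blocks are independent, and block $j$ has density
$$1+y\,\alpha_j(t)\,\chi(x^j)$$
with respect to the standard Gaussian. Summing over the blocks gives
$$\mathrm{TV}(D_t,D_{t'})\le(c+1)^2\|t-t'\|_\infty.\tag{2}$$

For a matrix $A\in\mathbb R^{N\times(c+1)k}$, let $Q$ be the orthogonal projector onto $\ker A$, and let $P=I-Q$. The number of dimensions of block $j$ that $A$ misses is measured by
$$\mu_j(A)=\sum_{i\in\text{block }j}Q_{ii}.$$

### 8.2 Lemmas

#### 8.2.1 One block is enough

**Lemma 1.** *For all large even $k$, there is an architecture $\mathcal A$ with two hidden ReLU layers, an output clipped to $[-1,1]$, and $k+O(\sqrt k)$ neurons, which contains networks $h_0,\dots,h_c$ with the following property. For every $t$, the hinge risk of $h_j$ under $D_t$ is at most $\varepsilon/2+1-\alpha_j(t)$.*

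*Proof.* Let $\zeta$ be a standard Gaussian variable. For each integer $l\ne0$,
$$|\mathbb Ee^{\mathrm il\Phi}|=|\mathbb Ee^{\mathrm il\zeta_+}|^k\longrightarrow0\quad\text{as }k\to\infty.$$
Since $q^2$ is a trigonometric polynomial, $\mathbb E\chi^2\ge1-\varepsilon/4$ for large $k$.

Let $\psi$ be a piecewise linear interpolant of $q$ that has error at most $\varepsilon/8$ on $|z|\le\sqrt{8k/\varepsilon}$ and is constant on either side of this interval. It satisfies $|\psi|\le1$ and needs only $O(\sqrt k)$ breakpoints. So $h_j(x)=\psi(\Phi(x^j))$ is computed by $k$ ReLUs followed by $O(\sqrt k)$ ReLUs.

By Chebyshev's inequality, $\Phi$ leaves the interval with probability at most $\varepsilon/16$. Hence
$$\mathbb E[\chi\,\psi(\Phi)]\ge1-\frac\varepsilon4-\frac\varepsilon8-2\cdot\frac{\varepsilon}{16}=1-\frac\varepsilon2.$$
The hinge risk of $h_j$ under $D_t$ equals $1-\alpha_j(t)\,\mathbb E[\chi\,\psi(\Phi)]$. ∎

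A worker with *tag* $v\in\mathbb S$ has local distribution $D_v$. Its trained network is $h_j$, for the first $j$ with $\alpha_j(v)=1$. Servers ignore their tags.

Call a set of tags *close* if its $\ell_\infty$ diameter is at most $\min(\gamma,\varepsilon)/(2(c+1)^2)$. Suppose that the honest workers have tags in a close set, and that $D=D_v$ for some $v$ in that set. The hinge loss on $\mathcal A$ lies in $[0,2]$, so (2) and Lemma 1 show that this is an instance with parameters $(\varepsilon,\gamma)$.

#### 8.2.2 Missing dimensions destroy the signal

**Lemma 2.** *There is a constant $\beta>0$ such that the following holds for every matrix $A$. Let $U$ be a set of coordinates, and let*
$$F(x)=\prod_{i\in U}e^{\mathrm il_i(x_i)_+}$$
*with integers $1\le|l_i|\le J$. Then*
$$\big\|\mathbb E[F\mid Px]\big\|_2\le2e^{-\beta\mu},\qquad\text{where }\mu=\sum_{i\in U}Q_{ii}.$$

*Proof.* The squared norm equals $\mathbb E[F(x)\overline{F(x')}]$, where $x$ and $x'$ are standard Gaussian vectors with $Px=Px'$ that are independent given this projection. They are jointly Gaussian with cross-covariance $P$. Comparing covariances, we may write
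$$x=g+\xi+u,\qquad x'=g+\xi-u,$$
with independent $g\sim\mathcal N(0,I/2)$, $\xi\sim\mathcal N(0,P/2)$ and $u\sim\mathcal N(0,Q/2)$.

The coordinates of $g$ are independent, whatever $A$ is. Given $(\xi,u)$, the expectation over $g$ therefore factors as $\prod_{i\in U}\varphi_i$, where
$$\varphi_i=\mathbb E_{g_i}\exp\Big(\mathrm il_i\big[(g_i+\xi_i+u_i)_+-(g_i+\xi_i-u_i)_+\big]\Big).$$

*One factor.* Let $p_0=\Pr(g_i>2)$. Suppose that $|\xi_i|\le1$ and $|u_i|\le1/J$. The bracket equals $2u_i$ when $g_i>2$, and $0$ when $g_i<-2$. Since $|u_i|\le|l_iu_i|\le1$,
$$|\varphi_i|\le1-2p_0+p_0|1+e^{2\mathrm il_iu_i}|=1-2p_0\big(1-\cos(l_iu_i)\big)\le1-\frac{p_0u_i^2}2.$$
Define
$$\kappa_i=\min\big\{|u_i|,\ (1/J-|u_i|)_+,\ (1-|\xi_i|)_+\big\},\qquad Z=\Big(\sum_{i\in U}\kappa_i^2\Big)^{1/2}.$$
In all cases $|\varphi_i|\le e^{-p_0\kappa_i^2/2}$. Hence the squared norm is at most $\mathbb Ee^{-p_0Z^2/2}$.

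*The size of $Z$.* Write $u_i=\sqrt{Q_{ii}/2}\,\zeta$, with $\zeta$ standard Gaussian and independent of $\xi_i$. If $|\xi_i|\le1/2$ and $|\zeta|\le1/(2J)$, then $\kappa_i=|u_i|$. Since $\operatorname{Var}\xi_i\le1$, we get $\mathbb E\kappa_i^2\ge aQ_{ii}$, where
$$a=\tfrac12\Pr\big(|\zeta|\le\tfrac12\big)\;\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|\le1/(2J)}\big]>0.$$
Thus $\mathbb EZ^2\ge a\mu$. Also, $Z$ is a 1-Lipschitz function of $(\xi,u)$.

Set $\beta=p_0a/32$. If $a\mu<2$, the claimed bound exceeds 1 and there is nothing to prove. Otherwise Fact B gives $(\mathbb EZ)^2\ge a\mu-1\ge a\mu/2$. Splitting according to whether $Z\le\mathbb EZ/2$, and using Fact B again,
$$\mathbb Ee^{-p_0Z^2/2}\le e^{-a\mu/16}+e^{-p_0a\mu/16}\le2e^{-2\beta\mu}.\qquad∎$$

Put
$$\Delta=\frac1\beta\ln\frac{4J(c+1)}{\varepsilon}=O(\ln(c+1)).$$
Say that a matrix $A$, or a network with input weights $A$, is *blind at $t$* if $\mu_j(A)\ge\Delta$ for every $j$ with $t_j>0$. It is then also blind at every point whose support is contained in that of $t$.

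**Lemma 3.** *A network that is blind at $t$ has classification error at least $1/2-\varepsilon$ under $D_t$.*

*Proof.* By (1), the predicted label $\hat y\in\{\pm1\}$ is a function of $Px$. Expanding the density of $D_t$ gives
$$\mathbb E_{D_t}[y\hat y]=\sum_{\substack{S\subseteq\operatorname{supp}t\\|S|\text{ odd}}}\ \prod_{j\in S}\alpha_j(t)\cdot\mathbb E\Big[\hat y\prod_{j\in S}\chi(x^j)\Big].$$
The product $\prod_{j\in S}\chi(x^j)$ is a combination of $(2J)^{|S|}$ functions $F$ as in Lemma 2, with coefficients of modulus at most 1. For each of them, $U$ is the union of the blocks in $S$, so $\mu\ge\Delta|S|$. Moreover $|\mathbb E[\hat yF]|\le\|\mathbb E[F\mid Px]\|_2$. Therefore
$$|\mathbb E_{D_t}[y\hat y]|\le2\Big[\big(1+2Je^{-\beta\Delta}\big)^{c+1}-1\Big]\le2\big(e^{\varepsilon/2}-1\big)\le2\varepsilon.$$
The error equals $(1-\mathbb E_{D_t}[y\hat y])/2$. ∎

#### 8.2.3 A small continuous family is blind somewhere

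**Lemma 4.** *Let $N\le(c+1)(k-\Delta)$, and let $A:\mathbb S\to\mathbb R^{N\times(c+1)k}$ be continuous. Then there is a $t$ such that $A(t)$ is blind at $t$.*

*Proof.* As $\rho$ decreases to $0$, the matrices $\rho(A^\top A+\rho I)^{-1}$ decrease to $Q$. So $\mu_j$ is an infimum of continuous functions of $A$, and the sets
$$O_j=\{t\in\mathbb S:\ t_j>0,\ \mu_j(A(t))<\Delta\}$$
are open in $\mathbb S$. They have no common point, because
$$\sum_j\mu_j(A)=\dim\ker A\ge(c+1)k-N\ge(c+1)\Delta.$$

If the lemma fails, these sets cover $\mathbb S$. Normalizing the vector $\big(\operatorname{dist}(t,\mathbb S\setminus O_j)\big)_j$ then gives a continuous map $\mathbb S\to\mathbb S$. This map sends each face into itself and misses the interior of $\mathbb S$, contradicting Fact A. ∎

From now on $C$ is large enough that $\Delta\le C\ln(c+1)$. Lemma 4 then applies to the output architecture of Theorem 2.

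#### 8.2.4 A continuous family of synchronous executions

Consider a protocol with $R$ rounds, and number the nodes $0,\dots,\nu-1$. Extend its transition and output functions arbitrarily to all sequences of received messages. Let
$$G=\big\lceil4(c+1)^2/\min(\gamma,\varepsilon)\big\rceil.$$
*Grid points* are the points of $\mathbb S$ whose coordinates are multiples of $1/G$.

If the protocol is randomized, give each node an independent *packet* at each time $0,\dots,R$. A packet contains private coins and, for every grid point $v$, an independent batch of $m$ samples from $D_v$. A worker uses only the batch that matches its tag. Let $\omega$ be the list of all packets. For a deterministic protocol, $\omega$ is empty.

A *plan* consists of:

- a set $B$ of at most $c(R+1)$ Byzantine nodes;
- a grid point $v^*$ and grid tags for the nodes outside $B$, which together form a close set;
- a rule for the messages of $B$, which in round $r$ uses only packets of times before $r$.

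A plan *succeeds on $\omega$* if, in the resulting execution, some choice of vectors for the servers in $B$ makes the median blind at $v^*$. This is a semialgebraic condition on the other servers' outputs when $A(\theta)$ consists of entries of $\theta$, and it is a Borel condition for any continuous $A$.

**Lemma 5.** *There is a list of at most $(2G\nu^{R+1})^c$ plans such that, for every $\omega$, one of them succeeds.*

*Proof.* **Tags.** For $t\in\mathbb S$, put $\tau_a=G(t_0+\dots+t_{a-1})$, so that $0=\tau_0\le\dots\le\tau_{c+1}=G$. For $p\in[0,1)$, define grid points $v(p)$ and $v^*$ by
$$v_j(p)=\frac{\lceil\tau_{j+1}-p\rceil-\lceil\tau_j-p\rceil}G,\qquad v^*_j=\frac{\lfloor\tau_{j+1}\rfloor-\lfloor\tau_j\rfloor}G.$$
All of them are within $1/G$ of $t$, so they form a close set. Their supports are contained in that of $t$.

**States.** Fix $\omega$. For each node $i$ and time $r$, we define a state $X_i^r(s)$ that depends on a position $s\in[0,1)$. States carry their tag. Put $s'=(i+s)/\nu$.

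- $X_i^0(s)$ is the initial state of node $i$ with tag $v(s')$.
- For $r\ge1$, $X_i^r(s)$ is the state that node $i$ reaches from $X_i^{r-1}(s')$ when every node $i'$ sends it the message prescribed by the state $X_{i'}^{r-1}(s')$.

**Few nodes depend on the position.** For $1\le a\le c$, let $b_a^r$ be the fractional part of $\nu^r\tau_a$, and let $e_a^r=\lfloor\nu b_a^r\rfloor$. Then $b_a^r=(e_a^r+b_a^{r+1})/\nu$.

The tag $v(p)$ is determined by the integers $\lfloor\tau_a\rfloor$ and the comparisons $p<b_a^0$. The comparison $(i+s)/\nu<b_a^r$ is true if $i<e_a^r$ and false if $i>e_a^r$. If $i=e_a^r$, it is equivalent to $s<b_a^{r+1}$.

By induction on $r$, the state $X_i^r(s)$ is therefore determined by:

- the packets up to time $r$;
- the integers $\lfloor\tau_a\rfloor$ and the digits $e_a^0,\dots,e_a^r$, for all $a$;
- the comparisons $s<b_a^{r+1}$, for those $a$ with $e_a^r=i$.

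Let $B=\{e_a^r:1\le a\le c,\ 0\le r\le R\}$. For $i\notin B$, none of the states $X_i^r(s)$ depends on $s$. These are the states of an actual execution in which only the nodes of $B$ are Byzantine. In round $r$ of that execution, a node $i'\in B$ sends to $i\notin B$ the message prescribed by $X_{i'}^{r-1}(i/\nu)$.

This defines a plan. It depends on $t$ only through the $c$ integers $\lfloor\nu^{R+1}\tau_a\rfloor$, so at most $(G\nu^{R+1}+1)^c$ plans arise.

**Continuity.** For each server $i$, define
$$\bar\theta_i(t)=\int_0^1\operatorname{output}\big(X_i^R(s)\big)\,ds.$$
Unrolling the recursion shows that $X_i^R(s)$ is a fixed function of the tags $v(p)$ at the points $p=(z+s)/\nu^{R+1}$, for integers $0\le z<\nu^{R+1}$. So, as $s$ and $t$ vary, the integrand takes only finitely many values.

Fix $t$. For all but finitely many $s$, none of the numbers $\tau_a-p$ with $1\le a\le c$ is an integer. For such $s$, the integrand is constant in a neighborhood of $t$. By bounded convergence, $\bar\theta_i$ is continuous.

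The median of the vectors $\bar\theta_i(t)$ is thus continuous in $t$. By Lemma 4, there is a $t$ at which it is blind, and it is then blind at the corresponding $v^*$. For $i\notin B$, the vector $\bar\theta_i(t)$ is the actual output of server $i$ under the plan of $t$. The servers in $B$ may contribute $\bar\theta_i(t)$. So this plan succeeds on $\omega$. ∎

### 8.3 Proof of Theorem 2

#### 8.3.1 Asynchronous protocols

Suppose that the protocol is never defeated. Let $\mathcal I$ be a triangulation of $\mathbb S$ so fine that the vertices of each simplex form a close set. Its dimension is $c\le f$.

We build a protocol for the $\nu$ nodes that tolerates $f$ crashes.

1. Each node treats its input vertex as its tag and runs the learning protocol.
2. The servers reliably broadcast their outputs and run gather.
3. Each server forms an $n$-tuple that holds the outputs of its gathered senders and zero vectors elsewhere. It sends this tuple to all nodes.
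4. Each node outputs the first tuple it receives.

Since $f\le\bar f$, every node that does not crash produces an output.

The number format is finite, so there are finitely many possible tuples. Let $\mathcal O$ be the full simplex on them. Let $\Gamma(\sigma)$ consist of the sets $Y$ of tuples with the following property: for some vertex $v$ of $\sigma$, the median of every tuple in the convex hull of $Y$ has error less than $1/2-\varepsilon$ under $D_v$. This is a subcomplex of $\mathcal O$, and it grows with $\sigma$.

Suppose that all inputs are vertices of $\sigma$, and pick a vertex $v$ of $\sigma$. Take a finite prefix of the execution that contains all its outputs. Crashed nodes might merely be slow, so this prefix extends to an execution without crashes, on an instance with $D=D_v$.

By gather, all output tuples agree with the true outputs of some common set of $n-f$ servers. So does every tuple in their convex hull. We may regard the other $f$ servers as Byzantine servers that followed the protocol and now contribute arbitrary vectors. Since the protocol is never defeated, the outputs form a simplex of $\Gamma(\sigma)$.

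Apply Fact C. Compose the resulting map with the affine map from $|\mathcal O|$ to tuples, and then with $M$. This gives a continuous family of networks $\theta(t)$, for $t\in\mathbb S$. If $\sigma$ is the smallest simplex containing $t$, then $\theta(t)$ has error less than $1/2-\varepsilon$ under $D_v$ for some vertex $v$ of $\sigma$.

By Lemma 4, $\theta(t)$ is blind at $t$ for some $t$. Every vertex of the smallest simplex containing this $t$ has support contained in that of $t$. So $\theta(t)$ is blind at all these vertices, which contradicts Lemma 3. This proves (a). ∎

#### 8.3.2 Deterministic synchronous protocols

By Lemma 5, some plan succeeds. It uses at most $c(R+1)\le f\le\bar f$ Byzantine nodes, and its tags define an instance with $D=D_{v^*}$. By Lemma 3, the protocol is defeated. This proves (b). ∎

#### 8.3.3 Randomized protocols

Homogeneous instances are valid for every value of $\gamma$. We may therefore apply Lemma 5 with the auxiliary value
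$$\gamma=\frac1{10\,\nu(R+1)m}.$$
For large $C$, the hypothesis on $c$ implies $c(R+1)\le f/2$. In particular $c+1$ and $R+1$ are at most $\nu$, so $\ln G=O(\ln\nu+\ln m)$.

Every $\omega$ makes some plan succeed. Hence one fixed plan succeeds on an event $E$ with
$$\ln\frac1{\Pr(E)}\le c\ln\big(2G\nu^{R+1}\big)=O\big(c\,(R\ln\nu+\ln m)\big).$$

**The attack.** Suppose first that every worker outside $B$ samples from the distribution of its tag in this plan. The adversary corrupts $B$ at the start, and processes the $T=\nu(R+1)$ packets in time order.

When an honest node draws its coins and its batch, the adversary completes them to a full packet by simulating the unused parts. For nodes that it already controls, it draws the whole packet itself. It then chooses a replacement packet as in Fact D. If the replacement differs from the original, it corrupts the node, and from then on runs the protocol for that node with the replacement packets. The nodes of $B$ follow the plan, also with the replacement packets.

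This produces the execution of the plan on some $\omega'\in E$, in which the median can be made blind at $v^*$. By Markov's inequality, with probability at least $4/5$ the number of altered packets is at most
$$5\sqrt{\tfrac12T\ln(1/\Pr(E))}=O\Big(\sqrt{c\,\nu R\,(R\ln\nu+\ln m)}\Big).$$
For large $C$ this is at most $f/2$, so at most $f$ nodes are corrupted in all. The adversary gives up if it would exceed $f$ corruptions.

**Homogeneous data.** Now let every honest worker sample from $D=D_{v^*}$, keeping the trained network given by its tag. The tags and $v^*$ form a close set, so this is a homogeneous instance. Let the adversary use the same strategy.

At most $\nu(R+1)m$ samples are drawn by honest workers. By (2), the law of each changes by at most $\gamma/2$ in total variation. The probability that the attack succeeds therefore drops by at most $1/20$, and it remains at least $3/4$. By Lemma 3, the protocol is defeated whenever the attack succeeds. This proves (c). ∎

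### 8.4 Proof of Corollary 3

Take $c=1$ and the distribution $D_{(1/2,1/2)}$. By Lemma 1, both $h_0$ and $h_1$ have error at most $\varepsilon$ under it.

Parametrize a path between them by $\mathbb S$, with $h_0$ at $(1,0)$ and $h_1$ at $(0,1)$. Since $\Delta\le C\ln2\le C$, Lemma 4 gives a point $t$ at which the network on the path is blind.

This point is not an endpoint. Indeed, $h_0$ has error at most $\varepsilon<1/2-\varepsilon$ under $D_{(1,0)}$, so by Lemma 3 no network that computes it is blind at $(1,0)$. The same holds for $h_1$ at $(0,1)$.

Both coordinates of $t$ are therefore positive, and the network at $t$ is blind at $(1/2,1/2)$. By Lemma 3, its error is at least $1/2-\varepsilon$. ∎
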